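# A proximal ADMM for multiblock convex problems: the exact roles of smoothness and constraint structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence theorems for the multiblock Alternating Direction Method of Multipliers (ADMM) combine three kinds of hypotheses: structure in the constraint matrix, smoothness of some blocks, and strong convexity of others. For convex problems with matrix variables, we determine exactly which combinations allow the Gauss–Seidel proximal ADMM to converge. The answer is a finite linear-algebraic test, in which smoothness enters through a connectivity condition on the blocks. If the test is passed, the method converges with unit dual step for all sufficiently large proximal weights, and the best KKT residual is $O(k^{-1/2+\varepsilon})$. If it is failed, then for every dual step and all proximal weights the method diverges exponentially on some quadratic program in the class. We also characterize uniform linear convergence, and the constraint systems for which a matrix penalty restores convergence in every update order.

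## 1. Introduction

We study the problem

$$
\min_{x_i\in\mathbb R^{d_i\times p}}\ f(x):=\sum_{i=1}^n f_i(x_i)\qquad\text{s.t.}\qquad Ax:=\sum_{i=1}^nA_ix_i=b, \tag{1}
$$

where $n\ge2$, the $f_i$ are proper, closed and convex, and $A_i\in\mathbb R^{m\times d_i}$. The case $p=1$ covers arbitrary linear operators after vectorization.

Deng, Su and Huang (2026) showed that it pays to look at the constraints row by row. They take a block anti-upper triangular $A$ and give each block row its own penalty. They then prove linear convergence in four scenarios, which differ in the blocks assumed smooth or strongly convex. Their work raises a general question: *given $A$ and the regularity of each block, can the proximal ADMM be made to converge at all?* Three examples show what an answer must explain.

**Example 1: Signal decomposition.** Consider the anti-upper triangular constraints

$$
x_1+x_2+x_3-x_5=b_1,\qquad x_3-x_4=0. \tag{2}
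$$

Let $f_1,f_2,f_3$ be nonsmooth regularizers, $f_4$ a strongly convex nonsmooth term such as the elastic net, and $f_5$ a smooth loss such as the Huber function. The known theorems need more strong convexity or more smoothness than this. We prove convergence, and show that it fails if the hypothesis on either $f_4$ or $f_5$ is dropped.

**Example 2: Row penalties.** Consider general convex objectives and

$$
2x_1+x_2+3x_3+x_4=b_1,\qquad x_1+x_2+x_3=b_2, \tag{3}
$$

with penalties $\beta_1,\beta_2$ on the two rows. Convergent parameters exist if and only if $\beta_1=\beta_2$.

**Example 3: Three blocks.** For $n=3$ and general convex objectives, some matrix penalty admits convergent parameters if and only if the ranges of $A_1,A_2,A_3$ have trivial common intersection.

### 1.1. Related works

**Convergence from constraint structure.** Chen et al. (2016) showed that the direct three-block ADMM can diverge, and that it converges if two of the $A_i$ have orthogonal ranges. Wei and Ozdaglar (2012) analyzed sequential updates for consensus constraints, where each row involves two blocks. Xu and Wang (2026) gave a counterexample with $A_3=I$ and excluded a uniform small dual step for that class.

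**Convergence from strong convexity.** Han and Yuan (2012) assume that all blocks are strongly convex, Lin et al. (2015) all but one, and Tao and Yuan (2018) all but two. For three blocks, Li et al. (2015) allow any penalty when the proximal terms are large enough. Lists of scenarios for linear convergence appear in Deng and Yin (2016), Lin et al. (2015) and Deng et al. (2026). Hong and Luo (2017) use an error bound and a problem-dependent dual step instead.

**Convergence from smoothness.** Hong et al. (2016), Lin et al. (2018) and Wang et al. (2019) use a smooth last block whose range contains all the others. Deng et al. (2026) replace this by a row-wise range assumption with smooth antidiagonal blocks. In these results the smooth blocks control the whole multiplier. Here they may control only part of it.

**Techniques.** Summing convexity inequalities over time lags and passing to the frequency domain goes back to Zames and Falb (1968). Exponentially weighted versions appear in Boczar et al. (2015) and Lessard et al. (2016). Our divergence proof adapts the separation argument behind lossless S-procedures (Megretski and Treil, 1993). It then fits an objective to a prescribed trajectory, as in Goujaud et al. (2023).

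### 1.2. Contributions

- We give a necessary and sufficient condition for the existence of convergent parameters, for every constraint matrix and every pattern of full or partial smoothness and strong convexity (Theorems 1 and 2).
- The convergence proof covers problems in which smoothness controls only part of the multiplier. It couples two energy estimates of fractional order, each involving the whole history of the iteration.
- We characterize uniform linear convergence by the vanishing of two subspaces (Theorem 3). The four scenarios of Deng et al. (2026) all satisfy this condition.
- We determine when a matrix penalty gives convergence in every update order (Theorem 4).

### 1.3. Notation

We use the Frobenius inner product, extended sesquilinearly to complex matrices, and write $\|x\|_M^2=\langle Mx,x\rangle$. Let $d=\sum_id_i$, $[n]=\{1,\dots,n\}$ and $\Delta u^k=u^k-u^{k-1}$. Block diagonal matrices are written without an index, for example $Q=\operatorname{diag}(Q_i)$. For $T\subseteq[n]$, the projection $\Pi_T$ sets the blocks outside $T$ to zero. The imaginary unit is $\mathrm i$.

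### 1.4. Organization

Section 2 states the algorithm, the condition and the main theorems. Section 3 treats the choice of penalty and the examples, and Section 4 concludes. The theorems are proved in Appendix A.

## 2. A proximal ADMM and an exact condition for its convergence

For a penalty matrix $W\succ0$, let

$$
\mathcal L(x,\lambda)=f(x)+\langle\lambda,Ax-b\rangle+\tfrac12\|Ax-b\|_W^2 .
$$

**Algorithm 1** (proximal ADMM). Fix $\tau>0$ and $Q_i\succeq0$. Given $w^0=(x^0,\lambda^0)$, for $k=1,2,\dots$:

1. For $i=1,\dots,n$, choose
$$x_i^k\in\arg\min_{x_i}\ \mathcal L(x_1^k,\dots,x_{i-1}^k,x_i,x_{i+1}^{k-1},\dots,x_n^{k-1},\lambda^{k-1})+\tfrac12\|x_i-x_i^{k-1}\|_{Q_i}^2 .$$
2. Set $\lambda^k=\lambda^{k-1}+\tau W(Ax^k-b)$.

With $\tau=1$ and $W=\operatorname{diag}(\beta_jI)$, this is the method of Deng et al. (2026) with constant proximal terms. We measure progress by the KKT residual

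$$
\operatorname{res}(x,\lambda)=\|Ax-b\|+\operatorname{dist}\big(0,\partial f(x)+A^{\mathrm T}\lambda\big).
$$

The regularity of block $i$ is described by two positive semidefinite $d_i\times d_i$ matrices, $\Sigma_i$ and $\Gamma_i$.

**Assumption 1.** *The set $\mathcal S$ of saddle points of (1) is nonempty. Moreover, $f_i=\frac12\|\cdot\|_{\Sigma_i}^2+h_i$, where $h_i$ is proper, closed and convex, and*

$$
\langle s-s',u-u'\rangle\ge\|s-s'\|_{\Gamma_i}^2\qquad\text{for all } s\in\partial h_i(u),\ s'\in\partial h_i(u').
$$

Thus $\Sigma_i=\mu I$ expresses strong convexity, and $\Gamma_i=I/L$ says that $\nabla h_i$ is $L$-Lipschitz. Zero matrices impose nothing. Singular matrices describe blocks that are regular only in some directions.

Two subspaces of $\mathbb R^d$ record what this regularity leaves uncontrolled:

$$
\mathcal N=\ker A\cap\ker\Sigma,\qquad \mathcal Y=\operatorname{range}(A^{\mathrm T})\cap\ker\Gamma .
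$$

The first consists of the feasible directions not controlled by strong convexity. The second consists of the multiplier directions not controlled by smoothness.

The *support* of a subspace $\mathcal M\subseteq\mathbb R^d$ is the set of blocks on which it does not vanish. Link two blocks $i,j$ of the support if the $(i,j)$ block of the orthogonal projector onto $\mathcal M$ is nonzero. The connected components of this graph are the *components* of $\mathcal M$. A symmetric matrix preserves $\mathcal M$ exactly when it commutes with that projector. Hence, for $T$ inside the support,

$$
\Pi_T\mathcal M\subseteq\mathcal M\iff T\text{ is a union of components of }\mathcal M. \tag{4}
$$

Call a component of $\mathcal N$ *exposed* if it meets the support of $\mathcal Y$. Let $\mathcal E$ be the space of vectors in $\mathcal N$ that are supported on exposed components. Finally, define

$$
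\sigma(a,a')=\sum_{i<j}\Big(\langle A_ia_i,WA_ja_j'\rangle-\langle A_ia_i',WA_ja_j\rangle\Big).
$$

For $W=I$ and $a,a'\in\ker A$, each row $r$ gives a closed planar polygon with edges $((A_ia_i)_r,(A_ia'_i)_r)$. Then $\sigma(a,a')$ is twice the total signed area of these polygons.

**Assumption 2.** *$\sigma(a,a')=0$ for all $a\in\mathcal E$ and $a'\in\mathcal N$.*

This condition depends on $\Sigma$ and $\Gamma$ only through their kernels. It is unchanged when $W$ is multiplied by a positive number.

### 2.1. Convergence analysis

#### 2.1.1. Global convergence

**Theorem 1** (Global convergence). *Suppose Assumption 2 holds, and let $\varepsilon\in(0,1/4)$. There is $q_0$, depending only on $A,W,\Sigma,\Gamma,\varepsilon$, with the following property. Let $\tau=1$, $q\ge q_0$ and $qI\preceq Q_i\preceq2qI$. Then, for every $p$, every problem satisfying Assumption 1 and every $w^0$,*

$$
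\operatorname{res}(w^k)\to0,\qquad \min_{1\le t\le k}\operatorname{res}(w^t)\le C\,k^{-1/2+\varepsilon}\operatorname{dist}(w^0,\mathcal S),
$$

*where $C$ is independent of $f,b,p,w^0$. If $\mathcal S$ is bounded, then also $\operatorname{dist}(w^k,\mathcal S)\to0$.*

For large $q$, the theorem covers the linearized choice $Q_i=2qI-A_i^{\mathrm T}WA_i$. Its rate is within $k^\varepsilon$ of the $O(k^{-1/2})$ residual rate known for two blocks (He and Yuan, 2015).

The difficulty lies in the components that are not exposed. There $\sigma$ need not vanish, so the usual estimate for the distance to a solution acquires a term of indefinite sign. The usual descent argument for $\mathcal L$ is also unavailable when $\mathcal Y\ne\{0\}$. We instead compare each iterate with all earlier ones, giving lag $l$ a weight of order $l^{-1-4\varepsilon}$. Monotonicity bounds the resulting dissipation by the motion of the unexposed blocks. Convexity of those blocks bounds their motion by a small multiple of the dissipation. Lemma 3 combines the two bounds.

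#### 2.1.2. Linear convergence

**Theorem 2** is the converse of Theorem 1 and is stated in Section 2.2. When nothing is left uncontrolled, the rate in Theorem 1 improves as follows.

**Theorem 3** (Linear convergence). *If $\mathcal N=\mathcal Y=\{0\}$, then with the parameters of Theorem 1 there are $C$ and $\theta<1$ such that*

$$
\operatorname{dist}(w^k,\mathcal S)\le C\theta^k\operatorname{dist}(w^0,\mathcal S) \tag{5}
$$

*for all problems satisfying Assumption 1 and all $w^0$. If $\mathcal N\neq\{0\}$ or $\mathcal Y\ne\{0\}$, then no choice of $W$, $\tau$ and $Q_i\succ0$ gives such a uniform bound.*

### 2.2. Necessity of the condition

**Theorem 2** (Divergence). *Suppose Assumption 2 fails, and let $p\ge4n$. For every $\tau>0$ and all $Q_i\succeq0$, there are strongly convex quadratics $f_i$, satisfying Assumption 1 with $b=0$, and a starting point from which $\operatorname{res}(w^k)$ grows exponentially.*

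Theorems 1 and 2 together give the characterization.

**Corollary 1.** *Fix $A,W,\Sigma,\Gamma$ and $p\ge4n$. The following are equivalent.*

1. *Assumption 2 holds.*
2. *For some $\tau$ and $Q$, the residual tends to zero on every problem satisfying Assumption 1, from every starting point.*
3. *For some $\tau$ and $Q$, the residual stays bounded on every quadratic problem satisfying Assumption 1, from every starting point.*

This obstruction differs from the counterexample of Chen et al. (2016). Their matrix is invertible, so $\mathcal N=\{0\}$ and proximal terms repair it.

Table 1 shows how earlier hypotheses imply Assumption 2. The earlier theorems retain their own value, since several of them allow $Q=0$.

*Table 1. Earlier hypotheses as cases of Assumption 2.*

| Hypothesis | Consequence |
|---|---|
| $n=3$ and $A_i^{\mathrm T}WA_j=0$ for some $i\neq j$ | $\sigma=0$ on $\ker A$ |
| $W$ diagonal, at most two blocks in each row | $\sigma=0$ on $\ker A$ |
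| All but two blocks strongly convex | $\sigma=0$ on $\mathcal N$ |
| Smooth last block whose range contains the others | $\mathcal Y=\{0\}$ |
| Row-wise range assumption, smooth antidiagonal blocks | $\mathcal Y=\{0\}$ |
| Scenarios 1–4 of Deng et al. (2026) | $\mathcal N=\mathcal Y=\{0\}$ |

To check the fifth line, recall that the row-wise assumption reads $\operatorname{range}(A_{r,j})\subseteq\operatorname{range}(A_{r,n-r+1})$. Let $y=A^{\mathrm T}\lambda\in\mathcal Y$. Then $y_n=A_{1,n}^{\mathrm T}\lambda_1=0$, so the first block row contributes nothing to $y$. Repeating this down the rows gives $y=0$.

In each scenario of the last line, either this argument applies or all blocks are smooth. In addition, $f_2,\dots,f_n$ are strongly convex, and either $f_1$ is strongly convex or $A_1$ is injective. Hence $\mathcal N=\{0\}$.

## 3. Choice of the penalty and examples

### 3.1. Matrix penalties

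Choosing $W$ amounts to applying an invertible row transformation to the constraints. The spaces $\mathcal N,\mathcal Y,\mathcal E$ depend on neither $W$ nor the update order, but $\sigma$ depends on both.

Call $\mathcal E$ *pairwise determined* if it contains every $x\in\mathbb R^d$ with the following property: for each pair $i\ne j$, some $a\in\mathcal E$ has $(a_i,a_j)=(x_i,x_j)$.

**Theorem 4** (Choice of the penalty). *There is a $W\succ0$ for which Assumption 2 holds in every update order if and only if $\mathcal E$ is pairwise determined. For $n=3$, Assumption 2 holds in one order if and only if it holds in all orders.*

### 3.2. The examples

The negative statements below are for $p\ge4n$.

**Example 1.** Here $\mathcal N=\{(s,t,0,0,s+t)\}$ has the single component $\{1,2,5\}$, and $\mathcal Y$ is spanned by $(0,0,1,-1,0)$. No component is exposed, so Theorem 1 applies.

The form $\sigma$ does not vanish on $\mathcal N$: for $a=(1,-1,0,0,0)$ and $a'=(0,1,0,0,1)$ we have $\sigma(a,a')=W_{11}>0$. If smoothness of $f_5$ is dropped, $\mathcal Y$ has full support. If strong convexity of $f_4$ is dropped, $\mathcal N$ has the single component $[5]$. In both cases $a\in\mathcal E$, so Theorem 2 applies for every $W$.

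**Example 2.** Here $\mathcal E=\mathcal N$ is spanned by $a=(1,0,-1,1)$ and $a'=(0,1,-1,2)$, and $\sigma(a,a')=\beta_2-\beta_1$.

**Example 3.** Let $n=3$, $\Sigma=\Gamma=0$ and all $A_i\neq0$, so that $\mathcal E=\ker A$. A vector $x$ agrees on each pair of blocks with an element of $\ker A$ exactly when $Ax\in\bigcap_i\operatorname{range}(A_i)$. By Theorem 4, a suitable $W$ exists exactly when this intersection is $\{0\}$. One may then take $W=\sum_i(I-A_iA_i^+)$, where $A_i^+$ is the pseudoinverse.

## 4. Conclusion

Assumption 2 decides whether a given combination of constraint structure, smoothness and strong convexity allows the proximal ADMM to converge. Smoothness helps exactly when it shields whole components of $\mathcal N$ from the uncontrolled multipliers.

The results concern convex objectives and constant parameters. We do not determine the smallest admissible proximal weight, and necessity is proved only for $p\ge4n$. In the general case we prove convergence of the residual, and of the distance to a bounded solution set, but not convergence of the iterates to a single point.

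## References

Boczar, R., Lessard, L., and Recht, B. Exponential convergence bounds using integral quadratic constraints. *IEEE CDC*, 2015.

Chen, C., He, B., Ye, Y., and Yuan, X. The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. *Math. Program.*, 155, 2016.

Deng, W. and Yin, W. On the global and linear convergence of the generalized alternating direction method of multipliers. *J. Sci. Comput.*, 66, 2016.

Deng, Z., Su, Y., and Huang, W. A proximal ADMM for multiblock problems with block anti-upper triangular constraints. *ICML*, PMLR 306, 2026.

Goujaud, B., Dieuleveut, A., and Taylor, A. Counter-examples in first-order optimization: a constructive approach. *IEEE Control Syst. Lett.*, 7, 2023.

Han, D. and Yuan, X. A note on the alternating direction method of multipliers. *J. Optim. Theory Appl.*, 155, 2012.

He, B. and Yuan, X. On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers. *Numer. Math.*, 130, 2015.

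Hong, M. and Luo, Z.-Q. On the linear convergence of the alternating direction method of multipliers. *Math. Program.*, 162, 2017.

Hong, M., Luo, Z.-Q., and Razaviyayn, M. Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems. *SIAM J. Optim.*, 26, 2016.

Lessard, L., Recht, B., and Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 26, 2016.

Li, M., Sun, D., and Toh, K.-C. A convergent 3-block semi-proximal ADMM for convex minimization problems with one strongly convex block. *Asia-Pac. J. Oper. Res.*, 32, 2015.

Lin, T., Ma, S., and Zhang, S. On the global linear convergence of the ADMM with multiblock variables. *SIAM J. Optim.*, 25, 2015.

Lin, T., Ma, S., and Zhang, S. Global convergence of unmodified 3-block ADMM for a class of convex minimization problems. *J. Sci. Comput.*, 76, 2018.

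Megretski, A. and Treil, S. Power distribution inequalities in optimization and robustness of uncertain systems. *J. Math. Systems Estim. Control*, 3, 1993.

Rockafellar, R. T. and Wets, R. J.-B. *Variational Analysis*. Springer, 1998.

Tao, M. and Yuan, X. Convergence analysis of the direct extension of ADMM for multiple-block separable convex minimization. *Adv. Comput. Math.*, 44, 2018.

Wang, Y., Yin, W., and Zeng, J. Global convergence of ADMM in nonconvex nonsmooth optimization. *J. Sci. Comput.*, 78, 2019.

Wei, E. and Ozdaglar, A. Distributed alternating direction method of multipliers. *IEEE CDC*, 2012.

Xu, K. and Wang, X. AI-assisted discovery and construction of a counterexample to the convergence of three-block ADMM with the identity matrix as its third constraint block. arXiv:2608.14396, 2026.

Zames, G. and Falb, P. L. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 6, 1968.

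# A. Appendix

## A.1. Preliminaries

In A.1–A.4 we take $W=I$. This is achieved by replacing $(A,b,\lambda)$ with $(W^{1/2}A,W^{1/2}b,W^{-1/2}\lambda)$, which changes residuals and distances only by constant factors.

Write $K=A^{\mathrm T}A=D+U+U^{\mathrm T}$, with $D$ block diagonal and $U$ strictly block upper triangular. Put

$$
\Omega=\tfrac12(U-U^{\mathrm T}),\qquad P=Q-U .
$$

For $a,a'\in\ker A$,

$$
a^{\mathrm T}(P-P^{\mathrm T})a'=-2a^{\mathrm T}\Omega a'=-\sigma(a,a'),\qquad a^{\mathrm T}(P+P^{\mathrm T})a'=a^{\mathrm T}(2Q+D)a' . \tag{6}
$$

Given a saddle point $(x^*,\lambda^*)$, translate it to the origin and replace $f_i$ by

$$
f_i(x_i^*+\cdot)-f_i(x_i^*)+\langle A_i^{\mathrm T}\lambda^*,\cdot\rangle .
$$

This preserves both Assumption 1 and the algorithm. We may therefore assume that $b=0$ and $f_i\ge f_i(0)=0$.

By the optimality conditions of the subproblems, the runs of Algorithm 1 are exactly the sequences that satisfy, for $k\ge1$,

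$$
g^k:=-A^{\mathrm T}\lambda^k-(1-\tau)Kx^k-P\Delta x^k\in\partial f(x^k),\qquad\Delta\lambda^k=\tau Ax^k . \tag{7}
$$

For $g\in\partial f(x)$ and $g'\in\partial f(x')$, Assumption 1 gives

$$
\begin{aligned}
\langle g-g',x-x'\rangle&\ge\|x-x'\|_\Sigma^2+\|g-g'-\Sigma(x-x')\|_\Gamma^2\\
&\ge c\big(\|\Sigma(x-x')\|^2+\|\Gamma(g-g')\|^2\big),
\end{aligned} \tag{8}
$$

where $c>0$ depends only on $\Sigma$ and $\Gamma$.

## A.2. Proof of Theorem 1

Let $\tau=1$ and $\gamma=4\varepsilon\in(0,1)$. The positive constants $c,\kappa$ depend only on $A,\Sigma,\Gamma,\gamma$, whereas $C$ may also depend on $q$. All three may change from line to line. We always take $q$ sufficiently large in terms of $A,\Sigma,\Gamma,\gamma$.

Let $Zx=(\Sigma x,Ax)$, so that $\ker Z=\mathcal N$. Let $T_0$ be the union of the components of $\mathcal N$ that are not exposed, and put $\Pi=\Pi_{T_0}$. Then

$$
\Pi\mathcal N\subseteq\mathcal N,\qquad (I-\Pi)\mathcal N=\mathcal E,\qquad \Pi\mathcal Y=\{0\}.
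$$

**Lemma 1.** *Under Assumption 2 there are matrices $F_0,\dots,F_3$ and a symmetric matrix $G_0$, all independent of $Q$, such that, with $G=Q+G_0$,*

$$
P=G-\Pi\Omega\Pi-Z^{\mathrm T}F_0,\qquad A\Pi=A\Gamma F_1Z,\qquad\Pi U(I-\Pi)=F_2Z+Z^{\mathrm T}F_3 .
$$

*Proof.* Let $R$ be the orthogonal projector onto $\mathcal N^\perp=\operatorname{range}(Z^{\mathrm T})$. By Assumption 2, the skew matrix $\Theta=\Omega-\Pi\Omega\Pi$ satisfies $(I-R)\Theta(I-R)=0$. Hence

$$
\Theta=(\Theta R-R\Theta)+R(2\Theta-\Theta R).
$$

The first term is symmetric, and the second has the form $Z^{\mathrm T}F_0$. Since $U-\Omega$ is symmetric, the first identity follows.

The bilinear form $\langle A^{\mathrm T}\lambda,\Pi x\rangle$ vanishes if $\Gamma A^{\mathrm T}\lambda=0$, because $\Pi\mathcal Y=\{0\}$. It also vanishes if $Zx=0$, because $\Pi\mathcal N\subseteq\ker A$. It is therefore a bilinear function of $\Gamma A^{\mathrm T}\lambda$ and $Zx$. This is the second identity.

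Finally, let $a\in\mathcal E$ and $a'\in\Pi\mathcal N$. Their supports are disjoint, so $a'^{\mathrm T}(K-D)a=0$. Assumption 2 gives $a'^{\mathrm T}\Omega a=0$, and hence $a'^{\mathrm T}Ua=0$. Thus $(I-R)\Pi U(I-\Pi)(I-R)=0$, which gives the third identity. ∎

For large $q$ we have $G\succeq\frac q2I\succeq2I$. Put $V(w)=\|x\|_G^2+\|\lambda\|^2$.

**Lemma 2.** *Let $(x^k,\lambda^k,g^k)$ be a run, or the difference of two runs on the same problem. For $k\ge1$,*

$$
V(w^k)+c\big(V(\Delta w^k)+\|Zx^k\|^2+\|\Gamma g^k\|^2\big)\le V(w^{k-1})+2\langle\Omega\Pi\Delta x^k,\Pi x^k\rangle . \tag{9}
$$

*In particular,*

$$
V(w^k)\le V(w^{k-1})+\|\Pi x^k\|^2\qquad\text{and}\qquad V(w^k)\le2V(w^{k-1}). \tag{10}
$$

*Proof.* By (7) and Lemma 1,

$$
V(w^k)-V(w^{k-1})+V(\Delta w^k)+2\langle g^k,x^k\rangle=2\langle\Omega\Pi\Delta x^k,\Pi x^k\rangle+2\langle F_0\Delta x^k,Zx^k\rangle .
$$

Apply (8), and note that $V(\Delta w^k)\ge\frac q2\|\Delta x^k\|^2+\|Ax^k\|^2$. For large $q$, Young's inequality absorbs the last term into the left side, which gives (9).

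The last term of (9) is at most $\kappa\|\Delta x^k\|^2+\|\Pi x^k\|^2$. This gives the first inequality in (10). The second follows from $\|\Pi x^k\|^2\le V(w^k)/2$. ∎

For a run, define $\hat w(\zeta)=\sum_{k\ge1}w^k\zeta^k$, and define $\hat x,\hat\lambda,\hat g$ in the same way. By (10), the radius of convergence $\rho_0$ of $\hat w$ is positive. With $\delta=1-\zeta$, the recurrences (7) become

$$
\hat g=-A^{\mathrm T}\hat\lambda-\delta P\hat x+\zeta Px^0,\qquad A\hat x=\delta\hat\lambda-\zeta\lambda^0 . \tag{11}
$$

Let $\oint$ denote the mean over the circle $|\zeta|=\rho$. On this circle,

$$
2\operatorname{Re}\delta=|\delta|^2+1-\rho^2 . \tag{12}
$$

We measure the motion of the unexposed blocks and the dissipation by

$$
J(\rho)=\oint|\delta|^{1+\gamma}\|\Pi\hat x\|^2,\qquad
H(\rho)=\oint|\delta|^\gamma\Big(\|Z\hat x\|^2+\|\Gamma\hat g\|^2+\operatorname{Re}\delta\;V(\hat w)\Big).
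$$

The function $J$ is nondecreasing, since it is the mean square of the analytic function $\delta^{(1+\gamma)/2}\Pi\hat x$.

**Lemma 3.** *If $0<\rho<\min\{1,\rho_0\}$, then $J(\rho)+H(\rho)\le C\|w^0\|^2$, where $C$ is independent of $\rho$.*

*Proof.* If $w^0=0$, the run is zero by (10). Assumption 1 is invariant under $f\mapsto t^{-2}f(t\,\cdot)$, so we may assume $\|w^0\|=1$. Then $\|w^1\|\le C$. Write $J=J(\rho)$ and $H=H(\rho)$, which are finite.

Expand $(1-\zeta)^\gamma=\sum_{l\ge1}c_l(1-\zeta^l)$. The binomial coefficients $c_l$ are positive, sum to one, and are comparable to $l^{-1-\gamma}$. Put $\varphi(\zeta)=\sum_lc_l|1-\zeta^l|^2$. Then

$$
c|\delta|^\gamma\le\varphi(\zeta)\le\kappa|\delta|^\gamma\qquad(|\zeta|<1). \tag{13}
$$

The upper bound follows from $|1-\zeta^l|\le\min\{2,l|\delta|\}$. For the lower bound, keep the terms with $(l-1)|\delta|\le1$. For these terms,

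$$
|1-\zeta^l|=|\delta|\Big|\sum_{j<l}\zeta^j\Big|\ge|\delta|\Big(l-|\delta|\frac{l(l-1)}2\Big)\ge\frac{l|\delta|}2 .
$$

We also record a consequence of (12) and $G\succeq\frac q2I$:

$$
\oint|\delta|^{1+\gamma}\|\hat x\|\,\|Z\hat x\|\le\kappa q^{-1/2}H . \tag{14}
$$

*Step 1: growth of the iterates.* Let $0<r\le\rho$. Multiply (9) by $r^{2k}$ and sum over $k\geq1$. The generating function of $\Delta x^k$ is $\delta\hat x-\zeta x^0$, and $|\delta|\ge1-r$ on the circle $|\zeta|=r$. Parseval's identity therefore gives

$$
(1-r^2)\sum_{k\ge1}r^{2k}V(w^k)\le C+\kappa(1-r)^{-\gamma}J .
$$

For $M=1,2,4,\dots$, take $r=\rho(1-\frac1{2M})$. Then $r^{2k}\ge\rho^{2k}/16$ for $k\le2M$, so

$$
\sum_{k=1}^{2M}\rho^{2k}\|w^k\|^2\le CM^{1+\gamma}(1+J).
$$

By Cauchy–Schwarz, $\sum_{M\le l<2M}c_l\rho^{l+1}\|w^{l+1}\|\le CM^{-\gamma/2}\sqrt{1+J}$. Summing over $M$ gives

$$
\sum_{l\ge1}c_l\rho^{l+1}\|w^{l+1}\|\le C\sqrt{1+J}. \tag{15}
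$$

*Step 2: monotonicity bounds $H$ by $J$.* Apply (8) to the pairs $(x^k,g^k)$ and $(x^{k-l},g^{k-l})$. When $k\le l$, replace the second pair by $(0,0)$, which is allowed because $0\in\partial f(0)$. Multiply by $c_l\rho^{2k}$ and sum over $k,l\ge1$. Parseval's identity gives

$$
\oint\varphi\operatorname{Re}\langle\hat g,\hat x\rangle\ge c\oint\varphi\,\big(\|\Sigma\hat x\|^2+\|\Gamma\hat g\|^2\big).
$$

By (11) and (12), $\|A\hat x\|^2\le4\operatorname{Re}\delta\,\|\hat\lambda\|^2+2$. Together with (13), this yields

$$
H\le\kappa\oint\varphi\,\big(\operatorname{Re}\langle\hat g,\hat x\rangle+\operatorname{Re}\delta\;V(\hat w)\big)+C .
$$

Put $\eta=(Px^0,\lambda^0)$. By (11) and Lemma 1,

$$
\operatorname{Re}\langle\hat g,\hat x\rangle+\operatorname{Re}\delta\;V(\hat w)=\operatorname{Re}\langle\delta\Omega\Pi\hat x,\Pi\hat x\rangle+\operatorname{Re}\langle\delta F_0\hat x,Z\hat x\rangle+\operatorname{Re}\langle\zeta\eta,\hat w\rangle .
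$$

Integrate the three terms on the right against $\varphi$. The first contributes at most $\kappa J$. The second contributes at most $\kappa q^{-1/2}H$, by (14). The third contributes exactly

$$
\sum_{l\ge1}c_l\Big(\rho^2\langle\eta,w^1\rangle-\rho^{2l+2}\langle\eta,w^{l+1}-w^1\rangle\Big),
$$

which is at most $C\sqrt{1+J}$ by (15). For large $q$ we obtain

$$
H\le\kappa J+C\sqrt{1+J}. \tag{16}
$$

*Step 3: convexity bounds $J$ by $H$.* Put $e_k=\sum_{i\in T_0}f_i(x_i^k)$ for $k\ge1$, and $e_k=0$ for $k\le0$. Since $0\le e_k\le\langle g^k,\Pi x^k\rangle$ for $k\ge1$, the series $\sum_k\rho^{2k}e_k$ converges. With the same replacement as in Step 2, convexity gives

$$
\langle g^k,\Pi(x^k-x^{k-l})\rangle\ge e_k-e_{k-l}.
$$

Multiply by $c_l\rho^{2k}$ and sum:

$$
\oint\operatorname{Re}\langle\hat g,\delta^\gamma\Pi\hat x\rangle\ge\sum_lc_l(1-\rho^{2l})\sum_k\rho^{2k}e_k\ge0 .
$$

Now substitute $\hat g=-A^{\mathrm T}\hat\lambda-\delta Q\hat x+\delta U\hat x+\zeta Px^0$. Since $|\arg\delta|<\pi/2$ and $Q$ commutes with $\Pi$,

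$$
\operatorname{Re}\langle\delta Q\hat x,\delta^\gamma\Pi\hat x\rangle\ge q\sin(\pi\gamma/2)\,|\delta|^{1+\gamma}\|\Pi\hat x\|^2 .
$$

The term $\zeta Px^0$ contributes $\rho^2\langle Px^0,\Pi x^1\rangle\le C$. Hence

$$
cqJ\le\oint|\delta|^\gamma|\langle A^{\mathrm T}\hat\lambda,\Pi\hat x\rangle|+\oint|\delta|^{1+\gamma}|\langle U\hat x,\Pi\hat x\rangle|+C .
$$

The last two identities of Lemma 1, together with (11), give

$$
\begin{aligned}
|\langle A^{\mathrm T}\hat\lambda,\Pi\hat x\rangle|&\le\kappa\|\Gamma A^{\mathrm T}\hat\lambda\|\,\|Z\hat x\|\le\kappa\big(\|\Gamma\hat g\|+q|\delta|\,\|\hat x\|+C\big)\|Z\hat x\|,\\
|\langle U\hat x,\Pi\hat x\rangle|&\le\kappa\big(\|\Pi\hat x\|^2+\|\hat x\|\,\|Z\hat x\|\big).
\end{aligned}
$$

Using (14) and Young's inequality, we conclude that

$$
qJ\le\kappa\big(J+\sqrt q\,H\big)+C . \tag{17}
$$

Inserting (16) into (17) gives $qJ\le\kappa\sqrt q\,J+C\sqrt{1+J}$. For $\sqrt q\ge2\kappa$, this implies $J\le C$. Then (16) gives $H\le C$. ∎

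**Proof of Theorem 1.** Center the problem at the saddle point nearest to $w^0$.

We first show that $\rho_0\ge1$. Apply Lemma 3 to the run started at $w^j$, which has the same radius of convergence. Since $|\delta|\ge\operatorname{Re}\delta\ge1-\rho$,

$$
\sum_{k\ge1}\rho^{2k}\|w^{j+k}\|^2\le C(1-\rho)^{-2}\|w^j\|^2\qquad(\rho<\min\{1,\rho_0\}).
$$

Suppose that $\rho_0<1$, and let $\rho\uparrow\rho_0$. The tails $s_j=\sum_{k\ge j}\rho_0^{2k}\|w^k\|^2$ are then finite, and

$$
s_{j+1}\le C(1-\rho_0)^{-2}(s_j-s_{j+1}).
$$

So $s_j$ decays geometrically, which contradicts the definition of $\rho_0$. Hence Lemma 3 holds for all $\rho<1$.

By (12), $2|\delta|^\gamma\operatorname{Re}\delta\ge|\delta|^2(1-\rho^2)^{\gamma/2}$. Take $\rho^2=k/(k+1)$. The bound on $H$ and Parseval's identity give

$$
\sum_{t=1}^k\|\Delta w^t\|^2\le Ck^{\gamma/2}\|w^0\|^2 . \tag{18}
$$

By (7), $\operatorname{res}(w^t)\le C\|\Delta w^t\|$. As $\gamma=4\varepsilon$, this proves the rate.

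Next, $|\delta|^2\le2|\delta|^{1+\gamma}$. Letting $\rho\uparrow1$ in the bound on $J$ therefore gives $\sum_k\|\Pi\Delta x^k\|^2<\infty$. Apply (10) to the difference between the run and its shift by one step:

$$
V(\Delta w^k)\le V(\Delta w^{k-1})+\|\Pi\Delta x^k\|^2\qquad(k\ge2).
$$

It follows that $V(\Delta w^k)$ converges, and by (18) its limit is zero. Thus $\operatorname{res}(w^k)\to0$.

Finally, the map $(x,\lambda)\mapsto(\partial f(x)+A^{\mathrm T}\lambda,\,b-Ax)$ is maximal monotone, and so is its inverse. A maximal monotone map on a Euclidean space has closed graph. It is also locally bounded at any point where its value is nonempty and bounded (Rockafellar and Wets, 1998, Corollary 12.38). If $\mathcal S$ is bounded, we apply this to the inverse at zero. It shows that $(w^k)$ is bounded and that all its cluster points lie in $\mathcal S$. ∎

## A.3. Proof of Theorem 2

By (4) and bilinearity, there are components $T_1,T_2$ of $\mathcal N$, with $T_1$ exposed, and vectors $a\in\Pi_{T_1}\mathcal N$, $a'\in\Pi_{T_2}\mathcal N$ such that $\sigma(a,a')\ne0$. Possibly $T_1=T_2$. Choose a component $T_3$ of $\mathcal Y$ that meets $T_1$. Put $T=T_1\cup T_2\cup T_3$ and $T^c=[n]\setminus T$. From now on, subspaces are complexified.

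For small $\omega>0$, let

$$
\delta=\mathrm i\omega+\omega^2,\qquad\zeta=1-\delta,\qquad\text{so that}\qquad|\zeta|^2=1-\omega^2+\omega^4<1 .
$$

For a column $x\in\mathbb C^d$, the sequence $x^k=\zeta^{-k}x$, $\lambda^k=\zeta^{-k}\tau Ax/\delta$ satisfies the equalities in (7) with $g^k=\zeta^{-k}g$, where

$$
g=g(x):=-\big(\tau/\delta+1-\tau\big)Kx-\delta Px .
$$

We will assemble several such columns into a matrix $X$ and fit quadratics with $\nabla f(X)=g(X)$.

Fix $\epsilon_0>0$ with $\epsilon_0\Gamma\preceq I$, and put $M=\Sigma+\epsilon_0I$. Call $x$ *admissible* if $g_i=M_ix_i$ for all $i\in T^c$. Define $v(x)\in\mathbb C^T$ by

$$
v_i(x)=x_i^*g_i-\|x_i\|_{\Sigma_i}^2-\|g_i-\Sigma_ix_i\|_{\Gamma_i}^2 .
$$

**Lemma 4.** *Each of the following vectors is the limit of $v(x_\omega)/\omega$, as $\omega\downarrow0$, for a family of admissible columns $x_\omega$:*

$$
\big(-\mathrm i\,u_i^*(Pu+h)_i\big)_{i\in T},\qquad u\in\Pi_{T_1\cup T_2}\mathcal N,\quad h\in\operatorname{range}(A^{\mathrm T}); \tag{19}
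$$

$$
\big(\mathrm i\,(K^+y/\tau+h)_i^*\,y_i\big)_{i\in T},\qquad y\in\Pi_{T_3}\mathcal Y,\quad h\in\ker A . \tag{20}
$$

*Proof.* Parametrize columns by pairs $(\alpha,\nu)\in\ker A\times\operatorname{range}(A^{\mathrm T})$:

$$
x=\alpha+(\tau/\delta+1-\tau)^{-1}K^+\nu,\qquad g=-\nu-\delta Px .
$$

Admissibility is the linear equation $\Phi_\omega(\alpha,\nu):=(Mx-g)_{T^c}=0$. Here $\Phi_\omega=\Phi_0+O(\omega)$, with $\Phi_0(\alpha,\nu)=(M\alpha+\nu)_{T^c}$.

The spaces $\{\alpha_{T^c}\}$ and $\{\nu_{T^c}:\nu_T=0\}$ are orthogonal complements. Since $M$ is positive definite and block diagonal, $\Phi_0$ is onto even when restricted to $\nu_T=0$. In the same way, it is onto when restricted to $\alpha_T=0$. For small $\omega$, both restrictions of $\Phi_\omega$ therefore have uniformly bounded right inverses.

For (19), start from $(u,\delta h)$, where $\Phi_\omega=O(\omega)$. Make this pair admissible by an $O(\omega)$ correction with $\nu_T=0$. Then

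$$
x=u+O(\omega),\qquad g_T=-\delta(Pu+h)_T+O(\omega^2).
$$

For (20), start from $(\delta h,y)$ and use an $O(\omega)$ correction with $\alpha_T=0$. Then

$$
x_T=\delta(K^+y/\tau+h)_T+O(\omega^2),\qquad g=-y+O(\omega).
$$

Since $\Sigma u=0$ and $\Gamma y=0$, the two squared norms in $v_i$ are $O(\omega^2)$ in both cases. The limits follow from $\delta/\omega\to\mathrm i$. ∎

**Lemma 5.** *The convex cone generated by the vectors (19), the vectors (20) and $-\mathbb R_+^T$ is all of $\mathbb C^T$.*

*Proof.* Otherwise there is a nonzero $\mu\in\mathbb C^T$ such that $\operatorname{Re}\mu_i\ge0$ for all $i$, and $\operatorname{Re}\sum_i\mu_iv_i\le0$ for all $v$ in (19) and (20).

In (19), $h$ ranges over a complex subspace. Hence, for real $u\in\Pi_{T_1}\mathcal N$, we have $\sum_i\mu_iu_i^{\mathrm T}h_i=0$ for all $h\in\operatorname{range}(A^{\mathrm T})$. So $(\mu_iu_i)_i$ lies in $\ker A$. It also lies in $\ker\Sigma$. Thus blockwise multiplication by $\mu$ preserves $\Pi_{T_1}\mathcal N$.

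Every polynomial in this multiplication operator preserves the same space. In particular, so does the projection onto a level set of $\mu$ in $T_1$. By (4), $\mu$ is constant on $T_1$. The same argument applies to $T_2$, and, using (20), to $T_3$. Write $\mu'$ for the common value on $T_1\cup T_3$, and $\mu''$ for the value on $T_2$.

Taking $h=0$ and a real $y\ne0$ in (20) gives $\operatorname{Im}\mu'\ge0$. Taking $h=0$ and $u=a$ in (19) gives $(\operatorname{Im}\mu')\,a^{\mathrm T}Pa\le0$. By (6), $a^{\mathrm T}Pa\ge\frac12\sum_i\|A_ia_i\|^2$, and this is positive because $\sigma(a,a')\neq0$. So $\mu'$ is real.

Now take $h=0$ and $u=a+za'$ in (19), with $z\in\mathbb C$:

$$
\operatorname{Im}\big[(\mu'a+\mu''\bar za')^{\mathrm T}P(a+za')\big]\le0 .
$$

The left side vanishes at $z=0$, so its first-order part in $z$ vanishes as well. This means that

$$
\mu'\,a^{\mathrm T}Pa'=\overline{\mu''}\;a'^{\mathrm T}Pa .
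$$

If $T_1=T_2$, then $\mu''=\mu'$, and (6) gives $\mu'\sigma(a,a')=0$. If $T_1\ne T_2$, then $a$ and $a'$ have disjoint supports, and (6) gives $a^{\mathrm T}Pa'=-a'^{\mathrm T}Pa\ne0$. Hence $\mu''=-\mu'$, while both have nonnegative real part. In either case $\mu=0$, a contradiction. ∎

**Proof of Theorem 2.** By Lemma 5, finitely many of the listed generators already generate $\mathbb C^T$ as a cone. This property persists under small perturbations of the generators. By Lemma 4, for small $\omega$ there are therefore admissible columns $x^{(1)},\dots,x^{(r)}$ and weights $t_j\ge0$ such that every entry of $\sum_jt_jv(x^{(j)})$ is real and at least one. By Carathéodory's theorem for cones, we may take $r\le2|T|\le2n$.

Let $X\in\mathbb C^{d\times r}$ have columns $\sqrt{t_j}\,x^{(j)}$, and let $Y=g(X)$, computed column by column. For $i\in T$ and $\epsilon\geq0$, put

$$
S_i=Y_i-\Sigma_iX_i-\epsilon X_i,\qquad \pi_i=\operatorname{tr}(X_i^*S_i).
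$$

The number $\pi_i$ is real. For $\epsilon=0$ it is strictly larger than $\|S_i\|_{\Gamma_i}^2$. For small $\epsilon>0$, define an operator on $\mathbb C^{d_i\times r}$ by

$$
L_i(\xi)=\epsilon\xi+S_i\operatorname{tr}(S_i^*\xi)/\pi_i .
$$

It is Hermitian and positive definite, and $\Sigma_iX_i+L_i(X_i)=Y_i$. In operator norm,

$$
\big\|\Gamma_i^{1/2}L_i\Gamma_i^{1/2}\big\|_{\mathrm{op}}\le\epsilon\|\Gamma_i\|_{\mathrm{op}}+\|S_i\|_{\Gamma_i}^2/\pi_i<1 ,
$$

so $L_i\Gamma_iL_i\preceq L_i$. For $i\in T^c$, take $L_i=\epsilon_0I$. By admissibility and the choice of $\epsilon_0$, it also satisfies $\Sigma_iX_i+L_i(X_i)=Y_i$ and $L_i\Gamma_iL_i\preceq L_i$.

Identify $\mathbb C^{d_i\times r}$ with $\mathbb R^{d_i\times2r}$, and set $h_i(\xi)=\frac12\langle L_i(\xi),\xi\rangle$. On the remaining $p-2r$ real columns, use $h_i=\frac{\epsilon_0}2\|\cdot\|^2$ and start from zero. The resulting $f_i$ are strongly convex quadratics, and they satisfy Assumption 1 with $b=0$.

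The sequence $w^k=\zeta^{-k}(X,\tau AX/\delta)$ satisfies (7). All subproblems have unique solutions, so it is the run from $w^0$. The unique primal solution is zero and $X\ne0$, so $\operatorname{res}(w^0)>0$. Therefore $\operatorname{res}(w^k)=|\zeta|^{-k}\operatorname{res}(w^0)$ grows exponentially. ∎

## A.4. Proof of Theorem 3

Suppose $\mathcal N=\mathcal Y=\{0\}$, so that $\Pi=0$. Center the problem at the saddle point nearest to $w^0$. The set $\mathcal S$ is invariant under adding elements of $\ker A^{\mathrm T}$ to the columns of the multiplier. Hence the columns of $\lambda^0$, and of every $\lambda^k$, lie in $\operatorname{range}(A)$.

The map $Z$ is injective, and $\Gamma A^{\mathrm T}$ is injective on $\operatorname{range}(A)$. By (7),

$$
V(w^k)\le C\big(\|Zx^k\|^2+\|\Gamma A^{\mathrm T}\lambda^k\|^2\big)\le C\big(\|Zx^k\|^2+\|\Gamma g^k\|^2+V(\Delta w^k)\big).
$$

Now (9) gives $V(w^k)\le C\big(V(w^{k-1})-V(w^k)\big)$, which implies (5).

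For the converse, take $b=0$. In each of the following two families of problems, $\mathcal S=\{0\}\times\{\lambda:A^{\mathrm T}\lambda=0\}$ for all small $\epsilon>0$. The iteration is linear and acts column by column, so it suffices to consider one column.

If $0\ne a\in\mathcal N$, take $h_i=\frac\epsilon2\|\cdot\|^2$. Since $Q\succ0$, the iteration matrix has a limit as $\epsilon\downarrow0$. This limit fixes $w^0=(a,0)$.

If $0\ne A^{\mathrm T}\lambda\in\mathcal Y$, take $h_i=\frac12\|\cdot\|^2_{(\Gamma_i+\epsilon I)^{-1}}$, and put $B_i=\Sigma_i+Q_i+A_i^{\mathrm T}A_i$. The inverse Hessian of the $i$-th subproblem tends to $(I+\Gamma_iB_i)^{-1}\Gamma_i$, which annihilates $A_i^{\mathrm T}\lambda$. So the limiting iteration fixes $w^0=(0,\lambda)$.

In both cases $w^0\notin\mathcal S$. Letting $\epsilon\downarrow0$ in (5) would give $1\le C\theta^k$ for every $k$, which is impossible. ∎

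## A.5. Proof of Theorem 4

Here $W$ is general. Put

$$
B_{ij}(a,a')=\langle A_ia_i,WA_ja_j'\rangle,\qquad\sigma_{ij}(a,a')=B_{ij}(a,a')-B_{ij}(a',a).
$$

Then $\sigma_{ji}=-\sigma_{ij}$, and $\sigma$ is the sum of the $\sigma_{ij}$ over pairs in which $i$ is updated before $j$. Exchanging two adjacent blocks changes the sign of one term. Hence Assumption 2 holds in every order if and only if

$$
\sigma_{ij}=0\ \text{ on }\ \mathcal E\times\mathcal N\qquad\text{for all } i\ne j . \tag{21}
$$

On $\ker A\times\ker A$ we have $\sum_j\sigma_{ij}=0$ for each $i$. For $n=3$, this gives $\sigma_{12}=\sigma_{23}=\sigma_{31}$. So $\sigma=\pm\sigma_{12}$ in every order, which proves the last assertion of the theorem.

*Necessity.* Assume (21). Suppose that $x$ agrees with some $a^{ij}\in\mathcal E$ on blocks $i,j$, for each pair $i\ne j$. Fix $i$, and choose $a\in\mathcal E$ with $a_i=x_i$. The form $B_{ij}$ depends only on block $i$ of its first argument and block $j$ of its second. By (21), for $j\neq i$,

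$$
B_{ij}(x,x)=B_{ij}(a,a^{ij})=B_{ij}(a^{ij},a)=B_{ij}(a,a).
$$

The outer equality also holds for $j=i$. Summing over $j$ gives

$$
\langle A_ix_i,WAx\rangle=\langle A_ia_i,WAa\rangle=0 .
$$

Summing over $i$ then gives $Ax=0$. Block by block, $x$ lies in $\ker\Sigma$ and vanishes outside the exposed components. Thus $x\in\mathcal E$.

*Sufficiency.* Suppose that $\mathcal E$ is pairwise determined. Let $E$ be the union of the exposed components. On $\ker\Sigma$, define the quadratic form

$$
\psi(x)=\sum_{i<j}\operatorname{dist}^2\big(\Pi_{\{i,j\}}\Pi_Ex,\ \Pi_{\{i,j\}}\mathcal E\big)+\|A(I-\Pi_E)x\|^2 .
$$

It vanishes exactly on $\mathcal N$, which is the kernel of $A$ restricted to $\ker\Sigma$. It therefore descends to a positive definite form on $A(\ker\Sigma)$. Extend this form to some $W\succ0$ on $\mathbb R^m$. Then $\psi(x)=\|Ax\|_W^2$ on $\ker\Sigma$.

By polarization, $B_{ij}$ on $\ker\Sigma$ is the $(i,j)$ cross term of $\psi$. Let $a\in\mathcal E$, $a'\in\mathcal N$ and $i\neq j$. There are three cases.

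- If exactly one of $i,j$ lies in $E$, the cross term is zero.
- If neither lies in $E$, then $a_i=a_j=0$, so $\sigma_{ij}(a,a')=0$.
- If both lie in $E$, the cross term comes from a single square $\|R_ix_i+R_jx_j\|^2$ that vanishes on $\mathcal N$. On $\mathcal N\times\mathcal N$ we then have $B_{ij}(a,a')=-\langle R_ia_i,R_ia_i'\rangle$, which is symmetric.

Hence (21) holds. ∎
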